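\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ex}{\operatorname{ex}}

\title{The Cost of $\Xi$-Variational Inference Is a Staircase in the Penalty:\\ Lower Bounds and Matching Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
$\Xi$-variational inference ($\Xi$-VI) moves from exact inference to the mean-field approximation as a penalty $\lambda$ on dependence increases. Its inner transport problem is known to be tractable on models of small treewidth, and to become cheaper as $\lambda$ grows. We determine how far these guarantees extend to the whole problem. Consider pairwise models with $D$ binary variables and treewidth $\omega$, take $\lambda=D^c$, and ask for the optimum to within one nat. Under the Exponential Time Hypothesis, the best exponent of $D$ in the running time is $\Theta(2^\omega)$ for $-1<c<0$. It is $\Theta(\omega^k)$ for $\frac1{2k+1}<c<\frac1{2k-1}$ with $k\ge2$, and it is $\Theta(\omega)$ for $c>1/3$ and for mean field. Exact inference has exponent one. So the cost is not monotone in the penalty: it rises far above that of both endpoints, and then descends through infinitely many steps, at $\lambda=\dots,D^{1/7},D^{1/5},D^{1/3}$. The lower bounds hold for Bayesian linear regression with a two-point prior. With general factors, $\Xi$-VI is NP-hard at logarithmic treewidth, where the exact posterior can still be computed in polynomial time.
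\end{abstract}

\section{Introduction}

Variational inference (VI) replaces a posterior distribution by the solution of an optimization problem, in the hope that optimizing is cheaper than integrating. Mean-field VI searches over product distributions, and so it discards all dependence among the $D$ latent variables.

\citet{WB} soften this restriction. Their method, $\Xi$-VI, subtracts a penalty from the evidence lower bound and solves
\begin{equation}\label{eq:xi}
\max_q\ \mathrm{ELBO}(q)-\lambda\,\Xi(q),\qquad
\Xi(q)=\KL\Big(q\,\Big\|\,\prod_{i=1}^Dq_i\Big),
\end{equation}
over all distributions $q$. The solution is the exact posterior at $\lambda=0$ and a mean-field optimum at $\lambda=\infty$.

They split \eqref{eq:xi} into an outer problem, which chooses the marginals, and an inner problem, which couples them. The inner problem is entropic optimal transport. On a model of treewidth $\omega$, the Sinkhorn algorithm solves it in time polynomial in $D$. The exponent does not depend on $\omega$, and the bound improves as $\lambda$ grows. Wu and Blei interpret this as a statistical--computational trade-off, and their experiments point to $\lambda=D$ as the transition. They give no comparable guarantee for the outer problem.

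In this paper, we find the best guarantee that the whole problem admits. For pairwise binary models and $\lambda=D^c$, the optimal exponent of $D$ in the running time is as follows. The lower bounds assume the Exponential Time Hypothesis (ETH) and apply to every deterministic algorithm.
\begin{center}
\begin{tabular}{ll}
\toprule
Penalty & Optimal exponent\\
\midrule
$c\le-1$, and exact inference & at most $1$\\
$-1<c<0$ & $\Theta(2^\omega)$\\
$c=0$ & $\Omega(2^\omega/\omega)$ and $O(2^\omega)$\\
$\frac1{2k+1}<c<\frac1{2k-1}$, for $k\ge2$ & $\Theta(\omega^k)$\\[2pt]
$c>\frac13$, and mean field & $\Theta(\omega)$\\
\bottomrule
\end{tabular}
\end{center}

A small penalty therefore loses accuracy and also raises the worst-case cost. A trade-off does exist for larger penalties, but it is discrete. Its last step is at $\lambda=D^{1/3}$.

Two effects produce the table. First, the penalty makes a long chain of strongly coupled variables commit to a single value, which turns a sum into a maximum. Second, the penalty damps the interaction between the two sides of a separator. The part of this interaction that involves $k$ separator variables jointly has size $\lambda^{-(2k-1)}$, and there are about $\omega^k$ such parts. We show that each part can store one variable of a hard constraint problem when $D\lambda^{-(2k-1)}$ is polynomially large, and that an algorithm can discard all of them when it is polynomially small.

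Section~\ref{sec:setup} defines the computational problem. Section~\ref{sec:ex} shows the two effects in small examples. Section~\ref{sec:theory} states the theorems, and Section~\ref{sec:disc} discusses their scope. The appendices contain the algorithms and proofs.

\paragraph{Related Work.}
The guarantees of \citet{WB} build on algorithms for structured multimarginal transport \citep{AB23,Fan}. These take the marginals as input, so our lower bounds do not conflict with them. For two variables, \eqref{eq:xi} is the R\'enyi dependence measure of \citet{LP}. Our Lemma~\ref{lem:dual} is the multivariate form of their variational identity, and Lemma~\ref{lem:path} extends their evaluation of the measure on two identical variables. The computational complexity of the mean-field endpoint is studied by \citet{JKM}, and the role of treewidth in exact inference by \citet{CSH}.

The closest algorithmic work is on marginal MAP, which also nests a sum inside a maximum. \citet{PD} show that it is NP-hard on polytrees. \citet{dC} strengthens the hardness results, amplifies gaps by replication, and gives an approximation scheme at bounded treewidth by pruning lists of messages. Our upper bound $O(2^\omega)$ adapts that scheme. To our knowledge, the lower bounds for $\Xi$-VI and the $O(\omega^k)$ algorithms are new, and earlier work has no counterpart of the staircase.

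Our reductions borrow two further ideas. One is to encode consistency by the length of a sum of vectors of equal norm \citep{AB22}; related constructions appear in the parameterized complexity of norm maximization \citep{KKW,Das}. The other is that summing out hidden spins creates interactions of high order \citep{BKM}. In $\Xi$-VI the marginals of the hidden spins are themselves optimized, and we control them by symmetry.

\section{$\Xi$-variational inference on graphical models}\label{sec:setup}

\subsection{The models and the computational problem}

The complexity analysis of \citet{WB} gives each variable finitely many support points. We use two. Let $\theta\in\{-1,1\}^D$ have the uniform prior, and write $\ell(\theta)$ for the log likelihood. Up to an additive constant, the objective in \eqref{eq:xi} and its optimal value are
\[
\cL_\lambda(q)=\E_q\ell+H(q)-\lambda\,\Xi(q),\qquad \Phi_\lambda(\ell)=\max_q\cL_\lambda(q),
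\]
where $H$ is Shannon entropy. At $\lambda=\infty$ the maximum is over product distributions.

A \emph{general model} has $\ell=\sum_a\ell_a$, where each factor $\ell_a$ is given as a table. A \emph{pairwise model} has
\[
\ell(\theta)=\sum_{i<j}J_{ij}\theta_i\theta_j+\sum_ih_i\theta_i .
\]
Two variables are adjacent if they share a factor. The input includes a tree decomposition of this graph of width at most $\omega$. So that hardness cannot come from huge coefficients, we require
\[
\sum_{a\ni i}\|\ell_a\|_\infty\le L:=\log^2D\qquad\text{for every variable }i.
\]

Every pairwise model is the posterior of a linear regression with standard Gaussian noise. For each edge, take one observation with response $0$ and mean $|J_{ij}|^{1/2}(\theta_i-\operatorname{sign}(J_{ij})\theta_j)$. For each variable, take one observation with response $h_i$ and mean $\theta_i$.

An algorithm has \emph{accuracy} $\varepsilon$ if it outputs a number within $\varepsilon$ of $\Phi_\lambda(\ell)$. For rational $c$, let $\ex(c,\omega)$ be the infimum of the numbers $t$ such that some deterministic algorithm runs in time $O(D^t)$ and has accuracy $1$ on all pairwise models of width at most $\omega$ with $\lambda=D^c$. The constant in $O(D^t)$ may depend on $c$ and $\omega$ in any way. We write $c=\infty$ for mean field.

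Coefficients have polylogarithmically many bits. Real quantities are computed in floating point with polylogarithmically many bits, which makes numerical errors smaller than every tolerance below.

\subsection{Eliminating the coupling}

Put $\beta=1/(\lambda+1)$ and $\alpha=1-\beta$. For $0<\lambda<\infty$ and a product distribution $m$, define
\[
Z(m)=\sum_\theta e^{\beta\ell(\theta)}m(\theta)^\alpha,\qquad
G(m)=\frac1\beta\log Z(m),\qquad
q^m=\frac{e^{\beta\ell}m^\alpha}{Z(m)} .
\]

\begin{lemma}\label{lem:dual}
For every $q$ and every product distribution $m$, we have $\cL_\lambda(q)\le G(\prod_iq_i)$ and $G(m)\le\cL_\lambda(q^m)$. Hence $\Phi_\lambda(\ell)=\max_mG(m)$.
\end{lemma}

\begin{proof}
Direct substitution gives
\[
\E_q\ell+H(q)-\lambda\KL(q\|m)=G(m)-\beta^{-1}\KL(q\|q^m).
\]
Moreover $\KL(q\|m)\ge\Xi(q)$, with equality at $m=\prod_iq_i$. Take this $m$ for the first claim, and take $q=q^m$ for the second.
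\end{proof}

The distribution $q^m$ has the same graph as the posterior. The junction tree algorithm therefore evaluates $G(m)$, or samples from $q^m$, with $2^{O(\omega)}D$ arithmetic operations. All of the difficulty lies in finding $m$.

\section{Examples}\label{sec:ex}

We give three small models. In the first two, Lemma~\ref{lem:weak} shows that $G$ has a unique maximizer. The symmetry $\theta\mapsto-\theta$ then forces it to be uniform.

\subsection{An edge}
Let $\ell=\theta_1\theta_2/4$. Then $\Phi_\lambda=2\log2+\beta^{-1}\log\cosh(\beta/4)$ and $\Phi_\infty=2\log2$. On $D/2$ disjoint edges, $\Xi$-VI gains an amount of order $D/(\lambda+1)$ over mean field. This gain is large until $\lambda$ reaches the scale $D$.

\subsection{A cycle of length four}
Let $\ell_\pm=t(\theta_1\theta_2+\theta_2\theta_3+\theta_3\theta_4\pm\theta_4\theta_1)$ with $t=1/20$. Then
\[
\Phi_\lambda(\ell_\pm)=4\log2+\beta^{-1}\big[4\log\cosh(\beta t)+\log\big(1\pm\tanh^4(\beta t)\big)\big].
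\]
The pair $\{\theta_1,\theta_3\}$ separates $\theta_2$ from $\theta_4$, and the sign records whether the two sides agree about $\theta_1\theta_3$. Agreement is worth about $2t^4\beta^3$. On $D/4$ disjoint cycles it matters until $\lambda$ reaches the scale $D^{1/3}$. This is the last step of the staircase.

\subsection{A path}
Let $\ell$ be $-B$ times the number of disagreeing neighbors on a path of $r$ variables, and let $B\to\infty$. The posterior has two modes, and $\Phi_0\to\log2$. But if $r\ge1+1/\min(\lambda,1)$, then $\Phi_\lambda\to0$ by Lemma~\ref{lem:path}. This is the value of a single mode. Exact inference sums over the two modes, whereas $\Xi$-VI does best by choosing one.

\section{Complexity Theory}\label{sec:theory}

ETH asserts that there is a $\delta>0$ such that 3-SAT on $N$ variables cannot be decided in time $O(2^{\delta N})$ \citep{IPZ}. In this section, $O$, $\Omega$ and $\Theta$ applied to exponents refer to $\omega\to\infty$ with the other parameters fixed. We begin with pairwise models and then allow general factors.

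\subsection{Pairwise models}

\begin{theorem}[The staircase]\label{thm:main}
Assume ETH.
\begin{enumerate}
\item If $c\le-1$, then $\ex(c,\omega)\le1$.
\item If $-1<c<0$, then $\ex(c,\omega)=\Theta(2^\omega)$.
\item If $c=0$, then $\ex(c,\omega)$ is $\Omega(2^\omega/\omega)$ and $O(2^\omega)$.
\item If $k\ge2$ is an integer and $\frac1{2k+1}<c<\frac1{2k-1}$, then $\ex(c,\omega)=\Theta(\omega^k)$.
\item If $\frac13<c\le\infty$, then $\ex(c,\omega)=\Theta(\omega)$.
\end{enumerate}
At $c=\frac1{2k+1}$ with $k\ge1$, the exponent is $\Omega(\omega^k)$ and $O(\omega^{k+1})$. The upper bounds do not need ETH, and their algorithms also return a distribution $q$ with $\cL_\lambda(q)\ge\Phi_\lambda(\ell)-1$. The lower bounds hold for every constant accuracy.
\end{theorem}

Appendix~\ref{app:alg} proves the upper bounds, and Appendix~\ref{app:lower} proves the lower bounds. The proof of item 3 applies to every fixed rational $\lambda>0$.

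Throughout $-1<c<1/3$, the exponent has larger order than at either endpoint. The range $1/3<c<1$ is the favorable one. There the exponent has the same order as that of mean field, and yet the objective can exceed the mean-field value by order $D^{1-c}$, as the first example shows.

The practical algorithm of \citet{WB} has two stages. It obtains marginals from some other method, and then couples them by the Sinkhorn algorithm. One might hope that a good enough first stage would make the result nearly optimal, at a cost like that of the second stage. It cannot.

\begin{corollary}\label{cor:stage}
Assume ETH and let $c>-1$. The lower bounds of Theorem~\ref{thm:main} apply to any procedure that outputs marginals having some coupling $q$ with $\cL_\lambda(q)\ge\Phi_\lambda(\ell)-1$. In particular, no such procedure runs in time $f(\omega)D^{O(1)}$, for any function $f$.
\end{corollary}

Indeed, Lemma~\ref{lem:dual} gives $\Phi_\lambda(\ell)-1\le G(m)\le\Phi_\lambda(\ell)$ for the product $m$ of such marginals, and $G(m)$ takes nearly linear time to evaluate. At $\lambda=\infty$ we evaluate $\cL_\infty(m)$ instead.

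\subsection{General factors}

The staircase arises because a pairwise model pays a factor $\beta$ for each variable in an interaction. A general factor pays it only once. At inverse-polynomial accuracy, the exponent then stays at its peak however large $c$ is.

\begin{theorem}\label{thm:general}
Let $\lambda=D^c$ and $\varepsilon=D^\rho$, with rational $c>-1$ and $\rho<1-|c|$. Under ETH, the optimal exponent for accuracy $\varepsilon$ on general models is $\Theta(2^\omega)$. Moreover, achieving accuracy $\varepsilon$ is NP-hard on general models of treewidth $O(\log D)$.
\end{theorem}

For example, the theorem covers the recommended penalty $\lambda=D$ at accuracy $D^{-0.01}$. At logarithmic treewidth, exact inference takes polynomial time. Mean field takes time $D^{O(\log D)}$, by Appendix~\ref{app:alg}. So under ETH neither endpoint is NP-hard on these models, although the problems between them are.

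\section{Discussion}\label{sec:disc}

We determined the order of the running-time exponent of $\Xi$-VI along its regularization path. The guarantees for the Sinkhorn step do not extend to the choice of marginals. Improving the Sinkhorn step cannot change this, because the coupling can be eliminated from the problem altogether.

A factor of $\omega$ remains between our bounds at $c=0$ and at the points $c=1/(2k+1)$. We have also not found the constants in the exponents. Our algorithms serve to show that the lower bounds are tight, and they are not practical as they stand.

The results concern global optimization, in the worst case, for discrete parameters. They do not address log-concave posteriors or local optima. Nor do they conflict with the experiments of \citet{WB}, which correct a fixed set of marginals. It would be interesting to know whether local search on typical models also changes its behavior near $\lambda=D^{1/3}$.

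\appendix

\section{Algorithms and Upper Bounds}\label{app:alg}

Fix $c$ and $\omega$, and let $\varepsilon\le1$ be constant or inverse-polynomial in $D$. We may assume that $D$ is large, since a grid search handles bounded $D$.

\subsection{The two ends}

Suppose $\lambda\le1/D$. The exact posterior $p$ has $\Xi(p)\le D\log2$, so
\[
\cL_\lambda(p)\ge\Phi_0(\ell)-\log2\ge\Phi_\lambda(\ell)-\log 2 .
\]
The junction tree algorithm computes $\Phi_0(\ell)=\log\sum_\theta e^{\ell(\theta)}$ in nearly linear time. This proves item 1 of Theorem~\ref{thm:main}.

Suppose $\lambda=\infty$. Rounding each $m_i(1)$ to a grid of mesh $\varepsilon/D^2$ changes the objective by $O(\varepsilon(L+\log D)/D)=o(\varepsilon)$. The objective is a sum of terms that live on the bags. Max-sum message passing therefore finds the best grid point in time $D^{O(\omega)}$. This holds for general models too.

\subsection{A pruned dynamic program}

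Now let $c$ be finite. Put $Q=\lceil10(\lambda+1)D/\varepsilon\rceil$, and let $\cG$ be the set of marginals with $m_i(1)\in\{1/Q,\dots,(Q-1)/Q\}$. Given any $m_i$, set
\[
m_i'(1)=\frac{\lfloor(Q-2)m_i(1)\rfloor+1}{Q}.
\]
Then $m_i'\in\cG$ and $m_i'\ge(1-2/Q)m_i$ pointwise. Restricting $G$ to $\cG^D$ thus lowers its maximum by at most $4\lambda D/Q\le0.4\,\varepsilon$.

Convert the decomposition to a nice tree decomposition with empty root bag \citep[Chapter~7]{Cygan}. The variables forgotten at or below a node form a set whose outside neighbors lie in that node's bag. These sets arise from one another by adding one variable or by taking a disjoint union. We obtain a binary tree whose leaves are the $D$ variables. Each of its $D-1$ internal nodes is a set $U$ whose set $S$ of outside neighbors has size at most $s=\omega+1$. Write $V$ for the remaining variables.

A \emph{signature} at $U$ is a function of $(m_U,m_S)\in\cG^U\times\cG^S$. It has \emph{error} $\eta$ if, whenever $(m_U,m_S)$ and $(m_U',m_S)$ have the same signature,
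\[
|\log Z(m_U,m_S,m_V)-\log Z(m_U',m_S,m_V)|\le\eta\qquad\text{for all }m_V\in\cG^V .
\]
The algorithm stores a list of candidate marginals at each node.
\begin{enumerate}
\item At a leaf, the list is $\cG$.
\item At an internal node, form the Cartesian product of the children's lists. For every $m_S\in\cG^S$ and every signature value that occurs with this $m_S$, keep one candidate.
\item At the root, return the candidate $m$ with the largest $G(m)$, together with $q^m$.
\end{enumerate}

\begin{lemma}\label{lem:dp}
Suppose the signatures have error $\eta$, take at most $N$ values, and are computable in time $D^{O(1)}$. Then the algorithm takes time $Q^{3s}N^2D^{O(1)}$, and
\[
\cL_\lambda(q^m)\ge G(m)\ge\Phi_\lambda(\ell)-0.4\,\varepsilon-D\eta/\beta .
\]
\end{lemma}

\begin{proof}
Each list has at most $Q^sN$ entries, which gives the running time. For the error, start from a maximizer of $G$ on $\cG^D$ and visit the internal nodes from the bottom up. On reaching $U$, the current $m_U$ belongs to the product of the children's lists. Replace it by the candidate kept for its signature and the current $m_S$. This lowers $\log Z$ by at most $\eta$. After $D-1$ replacements we reach an entry of the root list.
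\end{proof}

\subsection{A signature for general models}

Let
\[
M(\theta_S)=\sum_{\theta_U}\exp\Big(\beta\sum_{a\text{ meeting }U}\ell_a(\theta)\Big)\,m_U(\theta_U)^\alpha .
\]
The quantity $Z$ is a nonnegative combination of the values of $M$, with weights that do not depend on $m_U$. So rounding each $\log M(\theta_S)$ to a multiple of $\eta=\beta\varepsilon/(2D)$ gives a signature of error $\eta$. The junction tree algorithm computes it. Since $|\log M|\le D(L+\log Q)$, it takes $D^{O(2^\omega)}$ values. Lemma~\ref{lem:dp} now proves every bound $O(2^\omega)$ in Theorems~\ref{thm:main} and~\ref{thm:general}.

\subsection{A shorter signature for pairwise models}

Let $k\ge1$, $c>1/(2k+1)$ and $\varepsilon=1$. For $X\in\{U,S,V\}$, let $\ell_X$ be the sum of the terms of $\ell$ that lie inside $X$. Let $\nu_X$ be the distribution proportional to $e^{\beta\ell_X}m_X^\alpha$, and let $Z_X$ be its normalizing constant. No edge joins $U$ to $V$, so
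\[
Z(m)=Z_UZ_SZ_V\,\langle f_U,f_V\rangle,\qquad
f_X(\theta_S)=\E_{\nu_X}\exp\Big(\beta\sum_{i\in S,\,j\in X}J_{ij}\theta_i\theta_j\Big).
\]
Here and below, inner products and norms are those of $L^2(\nu_S)$.

The exponent in $f_X$ is linear in $\theta_S$, and its absolute value is at most $\tau=\beta sL$. For large $D$ we have $\tau\le1$. Hence $e^{-1}\le f_X\le e$. By Taylor's theorem, $f_X$ is uniformly within $2\tau^{k+1}$ of a polynomial in $\theta_S$ of degree at most $k$.

Let $P$ be the orthogonal projection onto these polynomials. It depends on $m_S$ alone, and $\|f_X-Pf_X\|\le2\tau^{k+1}$. If $f_U'$ comes from a second candidate $m_U'$, then
\begin{align}
|\langle f_U-f_U',f_V\rangle|
&\le|\langle Pf_U-Pf_U',f_V\rangle|+|\langle(I-P)(f_U-f_U'),(I-P)f_V\rangle|\notag\\
&\le e\,\|Pf_U-Pf_U'\|+8\tau^{2k+2}.\label{eq:square}
\end{align}
Orthogonality has squared the truncation error. This is why the algorithm matches the lower bound.

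For each $m_S$, fix an orthonormal basis of the range of $P$. Its size is at most $(s+1)^k$. The signature consists of $\log Z_U$ and the coordinates of $Pf_U$, each rounded to a multiple of $\beta/D^2$. It is computed by the junction tree algorithm and takes $D^{O(\omega^k)}$ values.

Since $\langle f_U,f_V\rangle\ge e^{-2}$, inequality \eqref{eq:square} shows that the error is $\eta=O(\beta/D^2+\tau^{2k+2})$. Therefore
\[
D\eta/\beta=O\big(1/D+D\beta^{2k+1}L^{2k+2}\big)=o(1).
\]
By Lemma~\ref{lem:dp}, $\ex(c,\omega)=O(\omega^k)$ whenever $c>1/(2k+1)$. This completes the upper bounds.

\section{Support Results}\label{app:support}

\begin{lemma}\label{lem:basic}
Let $\lambda\in[0,\infty]$, and let $\ell$ be a function of $d$ binary variables.
\begin{enumerate}
\item[(a)] $\Phi_\lambda(\ell)$ is nonincreasing in $\lambda$. It is nondecreasing in $\ell$ and $1$-Lipschitz for the supremum norm. Also $\Phi_\lambda(\ell)\ge\Phi_0(\ell)-\lambda d\log2$.
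\item[(b)] Split the variables as $(x,\xi)$, and let $g(x)=\Phi_\lambda(\ell(x,\cdot))$. Then $\max_xg(x)\le\Phi_\lambda(\ell)\le\Phi_\lambda(g)$.
\item[(c)] $\Phi_\lambda$ is additive over models on disjoint sets of variables.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from the definition and $0\le\Xi\le d\log2$. The first inequality in (b) comes from making $x$ deterministic. For the second, write $\Xi(q)=\sum_iH(q_i)-H(q)$. The chain rule and the fact that conditioning reduces entropy give
\[
H(q)=H(q_x)+\E H\big(q(\cdot\mid x)\big),\qquad
\Xi(q)\ge\Xi(q_x)+\E\,\Xi\big(q(\cdot\mid x)\big).
\]
Hence $\cL_\lambda(q)\le\E g(x)+H(q_x)-\lambda\Xi(q_x)\le\Phi_\lambda(g)$. In (c), the upper bound is (b), and the lower bound comes from a product of optimizers.
\end{proof}

\begin{lemma}[Paths commit]\label{lem:path}
Let $\lambda\in(0,\infty]$ and $r\ge1+1/\min(\lambda,1)$. Let $\ell$ be $-B$ times the number of disagreeing neighbors on a path of $r$ variables. If $re^{-B/2}\le1$, then $0\le\Phi_\lambda(\ell)\le8re^{-B/2}$.
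\end{lemma}

\begin{proof}
A point mass gives the lower bound. By monotonicity we may assume $\lambda\le1$, so that $\alpha\ge1/r$ and $\beta\ge1/2$. The two constant configurations contribute at most
\[
\prod_im_i(1)^{1/r}+\prod_im_i(-1)^{1/r}\le1
\]
to $Z(m)$, by the inequality of arithmetic and geometric means. The others contribute at most $2((1+e^{-B/2})^{r-1}-1)\le4re^{-B/2}$. Apply Lemma~\ref{lem:dual}.
\end{proof}

\begin{lemma}[Weak coupling]\label{lem:weak}
Let $0<\lambda<\infty$, and let $\ell(\theta)=\sum_ib_i\theta_i+W(\theta)$ on $d$ spins, with $d\|W\|_\infty<1$. Then $G$ has a unique maximizer. It has the form $m_i(\theta_i)\propto e^{(b_i+u_i)\theta_i}$ with $|u_i|\le\|W\|_\infty$.
\end{lemma}

\begin{proof}
This is a standard contraction argument. With the other marginals fixed, $Z=\sum_{\theta_i}m_i(\theta_i)^\alpha A(\theta_i)$ for some positive function $A$. The unique best choice is $m_i\propto A^{1/\beta}$. So every maximizer has the stated form for some real vector $u$, and
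\[
u_i=T_i(u):=\frac1{2\beta}\log\frac{\E_\mu e^{\beta W_+}}{\E_\mu e^{\beta W_-}} .
\]
Here $W_\pm$ is $W$ with $\theta_i=\pm1$, and $\mu\propto\prod_{j\ne i}e^{(b_j+\alpha u_j)\theta_j}$. In particular, $|u_i|\le\|W\|_\infty$.

For $j\ne i$ we have $\partial_jT_i=\frac{\alpha}{2\beta}(\E_+\theta_j-\E_-\theta_j)$, where $\E_\pm$ refers to $\mu$ tilted by $e^{\beta W_\pm}$. Interpolate linearly between the two exponents. The derivative of the mean of $\theta_j$ is its covariance with $\beta(W_+-W_-)$, which has absolute value at most $2\beta\|W\|_\infty$. Thus $|\partial_jT_i|\le\|W\|_\infty$, and $T$ is a contraction in the supremum norm.
\end{proof}

Finally, if $\E Y=0$, then Taylor's theorem for the cumulant generating function gives
\begin{equation}\label{eq:cgf}
\big|\log\E e^Y-\tfrac12\E Y^2\big|\le\|Y\|_\infty^3 .
\end{equation}

\section{Proofs of the Lower Bounds}\label{app:lower}

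We use \emph{bits} in $\{0,1\}$ as well as \emph{spins} in $\{-1,1\}$. An affine substitution converts one to the other, and known additive constants in $\ell$ are harmless.

\subsection{From constraints to sums of vectors}

A \emph{constraint problem} has $K\ge3$ variables with values in $[n]=\{1,\dots,n\}$, where $n\ge3$. Each pair of variables has a nonempty list of allowed pairs of values. We call each entry of each list an \emph{option}. There are at most $K^2n^2/2$ options.

ETH implies that, for some $\delta>0$, 3-colorability of graphs on $N$ vertices cannot be decided in time $O(3^{\delta N})$ \citep{IPZ}. Divide the vertices into $K$ groups and treat the coloring of a group as one value. In time $O(n^3)$ we either find an empty list and reject, or obtain a constraint problem with $n=3^{\lceil N/K\rceil}$. Consequently,
\begin{equation}\label{eq:eth}
\text{for each fixed $K\ge3/\delta$, satisfiability cannot be decided in time $O(n^{\delta K})$.}
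\end{equation}

For $a\in[n]$, define the unit vector $p(a)=(n^2-a^2,\,2an)/(n^2+a^2)\in[0,1]^2$. If $a\ne a'$, then
\[
|p(a)-p(a')|^2=\frac{4n^2(a-a')^2}{(n^2+a^2)(n^2+a'^2)}\ge n^{-2}.
\]
View $\mathbb R^{2K}$ as $K$ planes. If the option $o$ assigns $(a,a')$ to the variables $(i,j)$, let $v_o$ equal $p(a)$ in plane $i$, $p(a')$ in plane $j$, and zero elsewhere.

Give each option a bit $y_o$, and put $v(y)=\sum_oy_ov_o$. Call $y$ \emph{valid} if it selects exactly one option from each list. Each plane of $v(y)$ then holds a sum of $K-1$ unit vectors. The squared length of this sum is $(K-1)^2$ minus the sum of their pairwise squared distances. Therefore
\begin{equation}\label{eq:norm}
\max_{y\text{ valid}}|v(y)|^2\
\begin{cases}
=K(K-1)^2&\text{if the problem is satisfiable,}\\
\le K(K-1)^2-n^{-2}&\text{otherwise.}
\end{cases}
\end{equation}

\subsection{The reduction}

In what follows, $D$ is a fixed power of $n$ or of $Kn$, and $D\to\infty$. Put $B=(\log D)^{3/2}$. A quantity is \emph{negligible} if it is smaller than every power of $1/D$; an example is $e^{-B/2}$. Unless we say otherwise, $K$ and the integer $w$ below are fixed, and implied constants may depend on them.

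\begin{definition}
A \emph{readout of gain} $\gamma>0$ is a function $F(y,\xi)$ of the option bits and $d$ further variables $\xi$, which include $w$ \emph{shared spins} $z$. We require that $\psi(y):=\Phi_\lambda(F(y,\cdot))-w\log2$ satisfies
\[
\psi(y)\le1\ \text{ for all }y,\qquad
\big|\psi(y)-\gamma|v(y)|^2\big|\le\frac{\gamma}{8n^2}\ \text{ for valid }y.
\]
\end{definition}

\begin{lemma}\label{lem:reduce}
Given a readout, let $D_0=\lceil2K^2n^2/\alpha\rceil+d$, and suppose $D_0\le D$. Put
\[
\Delta=\lfloor D/D_0\rfloor\,\gamma/n^2 .
\]
There are a model $\ell$ on $D$ variables and an explicit number $\Phi^*$ with the following property. If the constraint problem is satisfiable, then $\Phi_\lambda(\ell)\ge\Phi^*-\Delta/8$. Otherwise $\Phi_\lambda(\ell)\le\Phi^*-7\Delta/8$, up to a negligible term.
\end{lemma}

\begin{proof}
For a list with options $1,\dots,T$, introduce bits $s_1,\dots,s_{T-1}$ and constants $s_0=0$ and $s_T=1$. Let $P_1$ be the sum over all lists of
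\[
\sum_{o=1}^T(s_o-s_{o-1}-y_o)^2 .
\]
It is a nonnegative integer, and it vanishes for some $s$ exactly when $y$ is valid.

Make each bit $y_o$ and each bit $s_o$ the first vertex of its own path of $r=\lceil1+1/\min(\lambda,1)\rceil\le2/\alpha$ bits. Let $P_2$ count the disagreeing neighbors on all these paths. A \emph{block} is the model
\[
\ell_0=F(y,\xi)-B(P_1+P_2).
\]
It has at most $D_0$ variables.

Let $\psi^*$ be the maximum of $\psi$ over valid $y$. It is nonnegative, because $|v(y)|^2\ge1$ for valid $y$. We always have $\psi(y)-BP_1\le\psi^*$: either $P_1=0$ and $y$ is valid, or the left side is at most $1-B$. Apply Lemma~\ref{lem:basic}(b), taking $x$ to be all the bits on the paths. This gives
\[
\psi^*\le\Phi_\lambda(\ell_0)-w\log2\le\psi^*+\Phi_\lambda(-BP_2).
\]
The last term is negligible, by Lemmas~\ref{lem:basic}(c) and~\ref{lem:path}.

Let $\ell$ consist of $R=\lfloor D/D_0\rfloor$ disjoint blocks and as many isolated spins as are needed, say $D'$. Put
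\[
\Phi^*=R\big(w\log2+\gamma K(K-1)^2\big)+D'\log2 .
\]
The claim follows from additivity and \eqref{eq:norm}.
\end{proof}

The graph of $P_1+P_2$ consists of chains of triangles with paths attached, so it has treewidth at most two. These terms add $O(B)=o(L)$ to the total strength at each variable. If $d=O(n^2)$, then
\begin{equation}\label{eq:gap}
\Delta=\Omega\big(D\alpha\gamma/n^4\big).
\end{equation}

For $S\subseteq[w]$, write $\chi_S(z)=\prod_{i\in S}z_i$. These functions are orthonormal under the uniform distribution, whose expectation we denote by $\E_z$.

\subsection{Three simple readouts}

\paragraph{Fields.}
Let $w=2K$, $\zeta=n^{-3}$ and $F=\zeta\sum_oy_o\langle v_o,z\rangle$. For fixed $y$ the shared spins do not interact. So for every $\lambda$, including $\infty$,
\[
\psi(y)=\sum_{i=1}^w\log\cosh\big(\zeta v_i(y)\big).
\]
This is $O(n^{-2})$ for all $y$, and it is $\frac12\zeta^2|v(y)|^2+O(\zeta^4)$ for valid $y$. Thus $F$ is a pairwise readout of gain $n^{-6}/2$. Adding $z$ to every bag gives width at most $w+2$.

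\paragraph{Tables.}
Suppose $2K<2^{w-1}$ and $w\le K+2$. Index the coordinates of $\mathbb R^{2K}$ by distinct nonempty subsets of $[w]$ of even size. Let $\zeta=(Kn)^{-8}$ and
\[
F=W_y(z):=\zeta\sum_oy_o\sum_Sv_{o,S}\,\chi_S(z),
\]
with one factor for each option. The width is at most $w+2$.

For all $y$ we have $\psi(y)\le\|W_y\|_\infty\le2K^2n^2\zeta\le1$. For valid $y$ we have $\|W_y\|_\infty\le2K^2\zeta$. Lemma~\ref{lem:weak} then applies, and the symmetry $z\mapsto-z$ forces the maximizer to be uniform. Hence $\psi(y)=\beta^{-1}\log\E_ze^{\beta W_y}$. By \eqref{eq:cgf},
\[
\big|\psi(y)-\tfrac12\beta\zeta^2|v(y)|^2\big|\le8\beta^2K^6\zeta^3\le\frac{\beta\zeta^2}{16n^2}.
\]
The gain is $\beta\zeta^2/2$. With an absolute implied constant,
\begin{equation}\label{eq:tablegap}
\Delta=\Omega\big(D\alpha\beta\,(Kn)^{-20}\big).
\end{equation}

\paragraph{Circuits.}
When $\lambda\le n^{-21}$, we can make the preceding readout pairwise. Order the options list by list. Give each option $o$ a copy $z^o$ of the shared spins, the first copy being $z$ itself. Charge $B$ for each disagreement between consecutive copies.

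Each $v_o$ has at most four nonzero coordinates $S$. For each of them, compute $\chi_S(z^o)$ by a chain of exclusive-or gates. A gate with input bits $x_1,x_2$ has a new output bit $x_3$, a new carry bit $x_4$, and the charge $B(x_1+x_2-x_3-2x_4)^2$. Let $F$ be $W_y$, with each character replaced by the output spin of its chain, minus all the charges.

This model is pairwise, with $d=O(n^2)$ and total strength $O(B)$ at each variable. For its decomposition, use the bags $z^o\cup\{s_{o-1},s_o,y_o\}$, and exchange one shared spin at a time between consecutive options. Attach to these the gate chains, using bags that hold $z^o$, $y_o$ and three gate bits. The width is at most $w+3$.

Each $z$ has exactly one extension with no charge. The other configurations have total weight at most $e\,2^w((1+3e^{-B})^d-1)$, which is negligible. By Lemma~\ref{lem:basic}(a),
\[
\psi(y)=\log\E_ze^{W_y}+O(n^{-19}).
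\]
Together with \eqref{eq:cgf}, this shows that $F$ is a readout of gain $\zeta^2/2=\Theta(n^{-16})$.

\subsection{A readout from hidden spins}

This construction produces the steps of the staircase. We use one of two families $\cS$ of subsets of $[w]$, each with an order $k$ and a bias $b$.
\begin{enumerate}
\item[(i)] Split $[w]$ into $k\ge2$ groups of size at least $\lfloor w/k\rfloor$. Let $\cS$ consist of the sets with exactly one element in each group, and let $b=1$.
\item[(ii)] Let $\cS$ consist of all nonempty sets of even size, and let $k=w$ and $b=0$.
\end{enumerate}

\begin{lemma}\label{lem:hidden}
Suppose $2K\le|\cS|$ and $\lambda=D^c$ with $0\le c<\infty$. For large $n$ there is a pairwise readout of gain $\frac12\beta^{2k-1}n^{-8k}$. It has $d=O(n^2)$ and total strength $O(B)$ at each variable, and its block has width at most $w+2$.
\end{lemma}

\begin{proof}
\emph{Step 1: construction.}
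Let $\phi(x)=\log(2\cosh x)$ and $\kappa_j=\phi^{(j)}(b)$. We have $\kappa_{|S|}\ne0$ for every $S\in\cS$. In case (i), this is because $\phi^{(j)}$ is an integer polynomial of degree $j$ in $\tanh$, and $\tanh1$ is transcendental. In case (ii), it is because the odd Taylor coefficients of $\tanh$ are nonzero.

Index the coordinates of $\mathbb R^{2K}$ by distinct members of $\cS$, and put $\zeta=(\beta n^{-4})^k$. Create a \emph{gadget} $g=(o,S)$ whenever $v_{o,S}>0$. With $j=|S|$, define $t_g>0$ by
\[
\tfrac12(2\beta t_g)^j|\kappa_j|=\zeta\,v_{o,S}.
\]
Since $j\le k$, we have $t_g=O(n^{-4})$. The gadget has its own $2^{j-1}$ hidden spins $h_\sigma$, indexed by the vectors $\sigma\in\{-1,1\}^S$ with $\prod_i\sigma_i=1$. Define
\begin{align*}
A_g(u)&=\frac12\sum_{\tau\in\{-1,1\}^j}\phi\Big(b+\alpha u+\beta t_g\sum_i\tau_i\Big)-2^{j-1}\big(\alpha\phi(b+u)+\beta b\big),\\
C_g(u)&=\frac12\sum_{\tau\in\{-1,1\}^j}\Big(\prod_i\tau_i\Big)\,\phi\Big(b+\alpha u+\beta t_g\sum_i\tau_i\Big).
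\end{align*}
Let $I=[-n^{-3},n^{-3}]$ and $a_g=\max_{u\in I}A_g(u)/\beta$. The readout is
\[
F=\sum_{g=(o,S)}\Big\{-a_gy_o+\sum_\sigma\Big[b(h_\sigma-1)+t_gh_\sigma\langle\sigma,z_S\rangle-B(1-y_o)(1-h_\sigma)\Big]\Big\}.
\]
Once the shared spins are removed, each hidden spin is adjacent only to one bit $y_o$. This gives the width. Call a gadget \emph{active} if $y_o=1$.

\emph{Step 2: arbitrary $y$.}
By convexity, $\phi(b+\alpha u)-\alpha\phi(b+u)\le\beta\phi(b)$, with equality at $u=0$. Since $|\phi'|\le1$, it follows that
\[
a_g=2^{j-1}(\phi(b)-b)+O(n^{-4}).
\]
In particular, the total strength at every variable is $O(B)$.

Deleting all terms that contain a $t_g$ changes $F$ by $O(n^{-2})$. For fixed $y$, what remains has no interactions. In its value, the shared spins contribute $w\log2$. An active gadget contributes $2^{j-1}(\phi(b)-b)-a_g=O(n^{-4})$, and an inactive gadget contributes a negligible amount. So $\psi(y)=O(n^{-2})$ for every $y$.

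\emph{Step 3: removing the inactive gadgets.}
Now let $y$ be valid. Changing a hidden spin of an inactive gadget from $1$ to $-1$ lowers $F$ by at least $B$. By Lemma~\ref{lem:basic}(b), fixing all these spins at $1$ changes the value by $O(n^2e^{-B})$. This is negligible.

Because $j\ge2$, the vectors $\sigma$ of a gadget sum to zero. So the inactive gadgets then vanish identically. We are left with $O(1)$ spins, whose interaction has norm $O(n^{-4})$. By Lemma~\ref{lem:weak}, the function $G$ of this small model has a unique maximizer, and all its parameters $u_i$ lie in $I$.

\emph{Step 4: symmetry.}
The unique maximizer is invariant under every symmetry of the small model. In case (i), identify each $\sigma$ with a vector in $\{-1,1\}^k$ through the groups. Take $\sigma'\in\{-1,1\}^k$ with product $1$. Multiply the shared spins in group $l$ by $\sigma'_l$, and relabel $h_\sigma$ as $h_{\sigma\sigma'}$ in every gadget. This preserves the model.

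Since $k\ge2$, every shared spin is flipped by one of these symmetries. They also act transitively on the hidden spins of each gadget. Hence the shared spins have uniform marginals, and all hidden spins of gadget $g$ have the same parameter $u_g\in I$.

In case (ii), flipping all spins is a symmetry. So the same conclusion holds, with $u_g=0$. In both cases it suffices to maximize $G$ over marginals of this form, with each $u_g$ ranging over $I$.

\emph{Step 5: evaluation.}
Summing over one hidden spin in $Z(m)$ produces the factor
\[
\exp\Big\{\phi\big(b+\alpha u_g+\beta t_g\langle\sigma,z_S\rangle\big)-\alpha\phi(b+u_g)-\beta b\Big\}.
\]
As $\sigma$ varies, $\tau=(\sigma_iz_i)_{i\in S}$ runs over the sign vectors with product $\chi_S(z)$. The indicator of this set is $\frac12(1+\chi_S(z)\prod_i\tau_i)$. So the hidden spins of the gadget together produce $\exp\{A_g(u_g)+C_g(u_g)\chi_S(z)\}$. With sums over the active gadgets,
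\begin{equation}\label{eq:value}
G(m)=w\log2+\sum_g\Big(\frac{A_g(u_g)}\beta-a_g\Big)+\frac1\beta\log\E_z\exp\Big(\sum_{g=(o,S)}C_g(u_g)\chi_S(z)\Big).
\end{equation}

The sum in $C_g$ is a $j$-fold central difference of $\phi$ with step $2\beta t_g$. By the mean value theorem for finite differences, uniformly over $u\in I$,
\[
C_g(u)=\tfrac12(2\beta t_g)^j\big(\kappa_j+O(n^{-3})\big)=\operatorname{sign}(\kappa_j)\,\zeta\,\big(v_{o,S}+O(n^{-3})\big).
\]
The sign depends only on $S$. Thus $\chi_S$ has total coefficient $\pm\zeta(v_S(y)+O(n^{-3}))$ in \eqref{eq:value}. By \eqref{eq:cgf}, the last term of \eqref{eq:value} equals
\[
\frac{\zeta^2}{2\beta}\big(|v(y)|^2+O(n^{-3})\big),
\]
uniformly in the $u_g$. The middle term has maximum zero, by the definition of $a_g$. Therefore $F$ is a readout of gain $\zeta^2/(2\beta)=\frac12\beta^{2k-1}n^{-8k}$.
\end{proof}

\subsection{Completing the proofs}

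We round all coefficients to within $\min(1,\varepsilon)D^{-3}$. This changes $\Phi_\lambda$ by $o(\varepsilon)$. The numbers $a_g$ are found by a one-dimensional grid search, since $A_g/\beta$ is $O(1/\beta)$-Lipschitz. So each model can be written down in time $O(D^C)$, where $C$ does not depend on $\omega$.

Suppose that $D=O(n^\Lambda)$ and $\Delta/\varepsilon\to\infty$. An algorithm with exponent $t$ then decides satisfiability, by comparing its output with $\Phi^*-\Delta/2$. From \eqref{eq:eth} we obtain
\begin{equation}\label{eq:final}
\max(t,C)\ge\delta K/\Lambda .
\end{equation}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
Take $D=n^\Lambda$, with the following choices.
\begin{center}
\begin{tabular}{lllll}
\toprule
Range & Readout & $w$ & $K$ & $\Lambda$\\
\midrule
$-1<c<0$ & circuits & $\omega-3$ & $2^{w-2}-1$ & $\lceil21/\min(|c|,1+c)\rceil$\\
$c=0$ & hidden, (ii) & $\omega-2$ & $2^{w-2}-1$ & $8w+5$\\
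$0<c<\frac1{2k-1}$, $k\ge2$ & hidden, (i) & $\omega-2$ & $\lfloor\frac12\lfloor w/k\rfloor^k\rfloor$ & $\lceil\frac{8k+5}{1-(2k-1)c}\rceil$\\[2pt]
$0<c\le\infty$ & fields & $2K$ & $\lfloor\omega/2\rfloor-1$ & $11$\\
\bottomrule
\end{tabular}
\end{center}
For $c<0$ we have $\alpha\ge D^c/2$, and the first row ensures $\lambda\le n^{-21}$. For $c\ge0$ we have $\alpha\ge1/2$ and $\beta\ge D^{-c}/2$. In each row, therefore, $D_0\le D$ for large $n$, and \eqref{eq:gap} gives $\Delta=\Omega(n)$. The width is at most $\omega$, and the total strength at each variable is at most $L$ for large $n$.

By \eqref{eq:final}, the four rows give the lower bounds $\Omega(2^\omega)$, $\Omega(2^\omega/\omega)$, $\Omega(\omega^k)$ and $\Omega(\omega)$. The last two rows include the boundary points $c=1/(2k+1)$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:general}]
Use the table readout with $D=(Kn)^\Lambda$, where
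\[
\Lambda=\big\lceil21/\min(1,\ 1+c,\ 1-|c|-\rho)\big\rceil .
\]
Then $D_0\le D$ when $Kn$ is large. Since $\alpha\beta\ge D^{-|c|}/4$, the bound \eqref{eq:tablegap} gives $\Delta/\varepsilon=\Omega(Kn)$.

For the exponent, take $w=\omega-2$ and $K=2^{w-2}-1$, and apply \eqref{eq:final}.

For NP-hardness, regard 3-coloring of a graph on $K$ vertices as a constraint problem with $n=3$. Take $w=\lceil\log_2(2K+1)\rceil+1$. All constants for the table readout and its block are absolute, so $K$ may grow. The model has size polynomial in $K$ and treewidth $O(\log D)$. Its value to accuracy $\varepsilon$ decides whether the graph is 3-colorable.
\end{proof}

\end{document}
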